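# Limits of Robustness Guarantees for Bayesian Inference with ReLU Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian processes with ReLU kernel describe infinitely wide Bayesian neural networks. Cardelli, Kwiatkowska, Laurenti and Patane used Dudley's entropy integral to certify that a posterior sample changes by at most $\delta$ when $m$ input coordinates are perturbed. We determine how far such guarantees can be improved. The entropy bound can overestimate the best $\delta$ by a factor of order $\sqrt m$. We replace the integral by a closed formula that loses only a factor $O(p^{3/4}/\sqrt{\log 2p})$ on every training set of at most $m^p$ points. Our main result is a matching lower bound. Under the Exponential Time Hypothesis, no polynomial-time algorithm improves this factor by more than an absolute constant, even when the posterior mean is identically zero.

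## Introduction

When a verifier fails to certify a model, either the model is fragile or the bound is loose. The two cases call for different remedies, so it matters how close to the truth an efficient verifier can get.

Cardelli et al. (2019) introduced a probabilistic robustness measure for Gaussian processes (GPs) and applied it to the kernel of a deep ReLU network. Their guarantee combines the variation of the posterior mean with an entropy integral that accounts for posterior uncertainty. They compare it with simulations in dimension two, but prove no matching lower bound.

In this paper we study the uncertainty term for the ReLU kernel. Sample paths of this process are differentiable but not twice differentiable, and polynomially many observations cannot remove their roughness. This gives a lower bound valid for every dataset, of the same order as the error of a first-order expansion up to a factor depending only on $p$. We then show that closing this last gap is computationally hard.

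Our contributions are as follows, where
$$\varrho(p)=p^{3/4}/\sqrt{\ln 2p}.$$

- We give a closed-form replacement for the entropy integral that is within a factor $O(\varrho(p))$ of the truth for every dataset of at most $m^p$ points.
- We bound the looseness of the entropy integral, and construct a dataset of at most $m$ points on which it is polynomially loose.
- We prove that $\varrho(p)$ is the optimal order for polynomial-time certification, assuming the Exponential Time Hypothesis (ETH).

#### Why are variance bounds not enough?

The entropy bound sees the posterior covariance only through a largest variance, a diameter and a Lipschitz constant.

**Example 1.** Let $g$ be a standard Gaussian vector in $\mathbb R^m$. On $[-\gamma,\gamma]^m$ consider the processes $g\cdot h$ and $g_1\sum_j h_j/\sqrt m$. With $r=\gamma\sqrt m$, both have largest variance $r^2$, diameter $2r$ and Lipschitz constant $1$. Their expected suprema are $r\sqrt{2m/\pi}$ and $r\sqrt{2/\pi}$.

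### Related Work

Patane et al. (2022) develop branch-and-bound certification of the decisions of a GP, rather than of its sample paths. De Palma, Kiani and Lloyd (2021) apply the entropy method to wide networks under the prior. Recent work gives chaining bounds for GP regression (arXiv:2511.09144) and sharp coefficients for simultaneous posterior bands valid over all datasets of a given size (arXiv:2612.11358).

The closest lower bound is that of Tuo and Wang (2020). For Matérn processes of smoothness $\nu$, they show that the uniform prediction error is at least of order $N^{-\nu/m}\sqrt{\log N}$ for every design, with constants depending on the domain. We need the dependence on $m$ when $N$ is polynomial in $m$. Ding, Lee and Peres (2012) and Meka (2015) approximate Gaussian suprema in time polynomial in the number of index points, which here would be exponential in $m$. We know of no earlier dimension-free approximation guarantee, or matching hardness result, for ReLU posteriors.

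Several of our ingredients are known. The branching-process reading of the kernel is due to Liang and Tran-Bach (2022), and Bietti and Bach (2021) relate its spectrum to its endpoint behaviour. Bounding prediction error by eigenvalue tails is classical (Papageorgiou and Wasilkowski 1990). Ghorbani et al. (2021) show that about $m^p$ random samples reveal polynomials of degree $p$. Our reduction starts from the free games of Aaronson, Impagliazzo and Moshkovitz (2014). Multi-prover protocols were used earlier to prove hardness of tensor optimisation by Harrow and Montanaro (2013).

## Problem Formulation

Write $|\cdot|$ for the Euclidean norm and $u(x)=x/|x|$. Let $\mathbf z$ be the real, zero-mean GP with kernel $\Sigma_{x,x'}=\kappa_L(u(x)\cdot u(x'))$, where $\kappa_L$ is the $L$-fold composition of
$$\kappa(t)=\tfrac1\pi\big(\sqrt{1-t^2}+(\pi-\arccos t)\,t\big).$$
Up to scale, this is the depth-$L$ kernel of Cardelli et al. with normalised inputs and zero bias variance, as in their MNIST model.

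A dataset $\mathcal D$ consists of $N$ exact observations $\mathbf z(x_i)=y_i$ at pairwise non-parallel inputs. In our constructions, repeated directions are discarded. The posterior has mean $\mu$ and centred part $\hat{\mathbf z}$.

Fix a unit test point $x^*$. The first $m$ coordinates are perturbed, and we identify their span with $\mathbb R^m$. There may be further, unperturbed coordinates. Put
$$T=x^*+[-\gamma,\gamma]^m,\qquad r=\gamma\sqrt m,\qquad R=\sqrt{Lmr^3}.$$
Throughout, $m\ge3$, $0<r\le\min\{1/4,1/L\}$, and $p$ is an integer with $1\le p\le\sqrt m$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

The probabilistic invariance measure of Cardelli et al. and its threshold are
$$\phi(\delta)=P\big(\exists x\in T:\ |\mathbf z(x)-\mathbf z(x^*)|>\delta\mid\mathcal D\big),\qquad \delta^*=\inf\{\delta:\phi(\delta)\le0.01\}.$$
Any other fixed level below $1/2$ changes only constants. Define
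$$M=\sup_{x\in T}|\mu(x)-\mu(x^*)|,\qquad W=\mathbb E\sup_{x\in T}\big(\hat{\mathbf z}(x)-\hat{\mathbf z}(x^*)\big).$$

Let $d(x,x')^2=\mathbb E(\hat{\mathbf z}(x)-\hat{\mathbf z}(x'))^2$ and $\xi=\sup_Td(x,x^*)^2$. Let $\Delta$ be the $d$-diameter of $T$, and $K$ the least constant with $d(x,x')\le K|x-x'|$ on $T$. Dudley's inequality gives
$$W\le\mathcal I:=12\int_0^{\Delta/2}\sqrt{m\ln(1+2Kr/s)}\,ds.$$
Theorem 2 of Cardelli et al., for one output, states that
$$\phi(\delta)\le2e^{-(\delta-M-\mathcal I)^2/2\xi}\qquad\text{for }\delta>M+\mathcal I.$$
Even with exact constants, it certifies nothing below $M+\mathcal I$.

**Problem 1 (Tightness).** How large can $\mathcal I/W$ be when $N\le m^p$?

**Problem 2 (Optimal Certification).** For fixed $p$ and $L$, find the smallest factor $F$ such that a polynomial-time algorithm, given $x^*$, $\gamma$, a dataset with $N\le m^p$ and the value of $M$, returns a number in $[\delta^*,F\delta^*]$.

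Supplying $M$ isolates the Bayesian part of the task, since computing $M$ is a verification problem for a single deterministic function. We will not need it when the labels have moderate norm.

## Theoretical Results

We first reduce the threshold to the quantity $W$, which does not depend on the labels. Complete proofs of all statements are in the Supplementary Materials.

**Lemma 1.** $\max\{M,W/2\}\le\delta^*\le M+10W$.

The function $\kappa$ has nonnegative Taylor coefficients and $\kappa(1)=\kappa'(1)=1$. Hence $\kappa_L(t)=\sum_ka_kt^k=\mathbb E\,t^Z$ for a nonnegative integer random variable $Z$ of mean one. The kernel has the feature map
$$\Phi(x)=\bigoplus_{k\ge0}\sqrt{a_k}\,u(x)^{\otimes k}.$$
Let $V$ be the span of $\Phi(x_1),\dots,\Phi(x_N)$, and let $\Pi$ project onto $V^\perp$. The posterior covariance is $\langle\Pi\Phi(x),\Pi\Phi(x')\rangle$, so
$$d(x,x')=\operatorname{dist}\big(\Phi(x)-\Phi(x'),V\big).\tag{1}$$

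**Lemma 2.**

(a) $\mathbb E\min\{1,(Z/k)^2\}\le CLk^{-3/2}$ for real $k\ge1$, and $P(Z\ge k)\ge cLk^{-3/2}$ for $k\ge L^2$.

(b) $\Phi$ is continuously differentiable with $\|D\Phi(x)\|\le1/|x|$, and $\|D\Phi(x)-D\Phi(x^*)\|\le2\sqrt{Lr}$ for $x\in T$.

(c) If $x,x'$ make an angle $\theta\le\min\{\pi/2,\pi/L\}$, then $\|\Phi(x)-\Phi(x')\|\ge\sin(\theta/2)$.

Our first theorem holds wherever the training points lie, including inside $T$.

**Theorem 1.** Every dataset with $N\le m^p$ satisfies $W\ge cR/\varrho(p)$.

*Proof sketch.* We embed a torus of dimension $\lfloor m/3\rfloor$ in $T$. On at least half of it, the data reveal little about the tensor levels above a constant multiple of $p/r^2$. That half contains exponentially many points far apart in $d$, and Sudakov's inequality applies. ∎

Let $\sigma_j=\|\Pi D\Phi(x^*)e_j\|$ be the posterior standard deviation of the $j$-th partial derivative at $x^*$. Let $\lambda=(\mathbf y^T\Sigma_{\mathcal D,\mathcal D}^{-1}\mathbf y)^{1/2}$.

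**Theorem 2.** Define
$$U=8\gamma\sum_{j=1}^m\sigma_j+16R,\qquad \hat M=\gamma\sum_{j=1}^m|\partial_j\mu(x^*)|+\frac{2\lambda R}{\sqrt m}.$$
For every dataset, $\delta^*\le M+U\le\hat M+U$. If $N\le m^p$, then
$$M+U\le C\varrho(p)\,\delta^*,\qquad \hat M+U\le C\varrho(p)\big(1+\lambda/\sqrt m\big)\,\delta^*.$$

Thus for $\lambda^2\le m$ the whole certificate is a closed formula. The next result answers Problem 1, up to a constant for each fixed $p$, whenever $r\ge1/(Lm)$.

**Theorem 3.** Every dataset with $N\le m^p$ satisfies $\mathcal I\le C\varrho(p)(Lr)^{-1/2}\,W$. For every $x^*$ there is a dataset with $N\le m$ and zero labels for which $\mathcal I\ge cr\sqrt m$ and $U\le16(r+R)$. For this dataset,
$$\mathcal I/W\ge c\min\{\sqrt m,(Lr)^{-1/2}\}.$$

**Example 2.** Fix $L$ and $p$, take zero labels, and ask for the largest $r$ at which $\delta=1$ is certified. The entropy bound always reaches order $m^{-1/2}$, and on the dataset of Theorem 3 it goes no further. On that dataset Theorem 2 reaches order $m^{-1/3}$. By Theorem 1, no sound method exceeds this order on any dataset of at most $m^p$ points. The certified radius can therefore be improved by a factor of order $m^{1/6}$, and by no more.

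### Constant Computation

Put $t_i=u(x_i)\cdot x^*$, and let $g_j\in\mathbb R^N$ have entries $\kappa_L'(t_i)\big(u(x_i)_j-t_ix_j^*\big)$. Then
$$\partial_j\mu(x^*)=g_j^T\Sigma_{\mathcal D,\mathcal D}^{-1}\mathbf y,\qquad \sigma_j^2=1-(x_j^*)^2-g_j^T\Sigma_{\mathcal D,\mathcal D}^{-1}g_j.$$
Given the $g_j$ and the inverse matrix, this takes $O(mN^2)$ arithmetic operations.

Polynomial precision suffices for rational inputs of total bit length $b$. Indeed, $|u(x_i)\cdot u(x_j)|\le1-2^{-\operatorname{poly}(b)}$ for $i\ne j$. For all $k$ above some $k_0=2^{\operatorname{poly}(b)}$, the matrix with entries $(u(x_i)\cdot u(x_j))^k$ therefore has least eigenvalue at least $1/2$. By Lemma 2(a), the least eigenvalue of $\Sigma_{\mathcal D,\mathcal D}$ is at least $P(Z\ge k_0)/2\ge2^{-\operatorname{poly}(b)}$.

### Computational Complexity

ETH asserts that, for some $s>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{sn})$. Our main result shows that under ETH the answer to Problem 2 is $\Theta(p^{3/4}/\sqrt{\ln 2p})$.

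**Theorem 4.** Assume ETH. There is an absolute constant $c>0$ such that, for all fixed integers $L\ge1$ and $p\ge2$, no deterministic polynomial-time algorithm returns a number in $[\delta^*,\,c\varrho(p)\delta^*]$ on all rational instances with $N\le m^p$. This holds even when all labels are zero, $r=1/(4L)$, and the number of unperturbed coordinates is bounded in terms of $p$ and $L$.

*Proof sketch.* Points of $T$ encode strategies in a two-player game. We construct training points that reveal every low-degree multilinear component of $\mathbf z$ except those containing a winning pair of answers. If the game has small value, the hidden components are small throughout $T$, and $W$ falls to the bound of Theorem 1. If it has a perfect strategy, they keep $W$ at order $R$. ∎

## Conclusion

For ReLU Gaussian processes, the entropy guarantee can be polynomially loose. A formula based on gradient variances removes the dependence on dimension from this loss, and under ETH its remaining loss is optimal up to an absolute constant. Our results concern one output, exact observations, zero bias variance and infinite width. We have not optimised constants or run experiments. For labels of large norm, a tight certificate still requires a separate bound on the variation of the mean.

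## References

- Aaronson, S.; Impagliazzo, R.; Moshkovitz, D. 2014. AM with multiple Merlins. *CCC*. arXiv:1401.6848.
- Anderson, T. W. 1955. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*.
- Bietti, A.; Bach, F. 2021. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*.
- Cardelli, L.; Kwiatkowska, M.; Laurenti, L.; Patane, A. 2019. Robustness guarantees for Bayesian inference with Gaussian processes. *AAAI*. arXiv:1809.06452.
- De Palma, G.; Kiani, B. T.; Lloyd, S. 2021. Adversarial robustness guarantees for random deep neural networks. *ICML*.
- Ding, J.; Lee, J. R.; Peres, Y. 2012. Cover times, blanket times, and majorizing measures. *Ann. Math.*
- Ghorbani, B.; Mei, S.; Misiakiewicz, T.; Montanari, A. 2021. Linearized two-layers neural networks in high dimension. *Ann. Statist.*
- Harrow, A. W.; Montanaro, A. 2013. Testing product states, quantum Merlin–Arthur games and tensor optimization. *J. ACM*.
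- Ledoux, M.; Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.
- Liang, T.; Tran-Bach, H. 2022. Mehler's formula, branching process, and compositional kernels of deep neural networks. *JASA*.
- Meka, R. 2015. A polynomial time approximation scheme for computing the supremum of Gaussian processes. *Ann. Appl. Probab.*
- Papageorgiou, A.; Wasilkowski, G. W. 1990. On the average complexity of multivariate problems. *J. Complexity*.
- Patane, A.; Blaas, A.; Laurenti, L.; Cardelli, L.; Roberts, S.; Kwiatkowska, M. 2022. Adversarial robustness guarantees for Gaussian processes. *JMLR*.
- *Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients.* 2026. arXiv:2612.11358.
- *Practical global and local bounds in Gaussian process regression via chaining.* 2025. arXiv:2511.09144.
- Tuo, R.; Wang, W. 2020. Kriging prediction with isotropic Matérn correlations: robustness and experimental designs. *JMLR*.

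## Supplementary Materials

We prove Lemma 1 and the four theorems first, and the kernel estimates of Lemma 2 last.

Besides Dudley's inequality, we use the following facts about centred Gaussian processes (Ledoux and Talagrand 1991; Anderson 1955).

- **Sudakov.** If $n$ points are at pairwise canonical distance at least $a$, the expected maximum over them is at least $ca\sqrt{\ln n}$.
- **Sudakov–Fernique.** Increasing all canonical distances does not decrease the expected supremum.
- **Concentration.** Suppose all variances are at most $\xi$. The supremum exceeds its mean by $t$ with probability at most $e^{-t^2/2\xi}$. It exceeds its median by $t$ with probability at most $P(\mathcal N(0,\xi)>t)$.
- **Anderson.** Translating a symmetric convex set does not increase its centred Gaussian measure.

We also record that, whenever $\Delta\le\Delta'$ and $K\le K'$,
$$6\Delta\sqrt m\le\mathcal I\le C\Delta'\sqrt{m\ln(2+K'r/\Delta')}.\tag{2}$$
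The first inequality follows from $\Delta\le2Kr$. The second follows from Cauchy–Schwarz and $\int_0^a\ln(1+b/s)\,ds\le a\,(1+\ln(1+b/a))$.

## Proofs

### Proof of Lemma 1

Restricting the supremum to $\{x^*,x\}$ gives $W\ge d(x,x^*)/\sqrt{2\pi}$, so $\xi\le2\pi W^2$. By concentration and symmetry,
$$\phi(M+10W)\le2e^{-81/(4\pi)}<0.01.$$

If $\delta<M$, a single point $x$ with $|\mu(x)-\mu(x^*)|>\delta$ shows that $\phi(\delta)\ge1/2$.

Finally, let $X=\sup_T|\hat{\mathbf z}(x)-\hat{\mathbf z}(x^*)|$ have median $a$. Then $a\ge0.67\sqrt\xi$, and concentration gives
$$W\le\mathbb EX\le a+\sqrt{\xi/2\pi}\le2a.$$
For $\delta<W/2$, Anderson's inequality gives $\phi(\delta)\ge P(X>\delta)\ge1/2$. ∎

### Proof of Theorem 1

**A torus in $T$.** Let $n=\lfloor m/3\rfloor\ge m/5$. In each of $n$ disjoint triples of perturbed coordinates, choose orthonormal vectors $v_l,v_l'$ orthogonal to $x^*$. For $\omega\in(\mathbb R/2\pi\mathbb Z)^n$ set
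$$h(\omega)=\gamma\sum_{l=1}^n(v_l\cos\omega_l+v_l'\sin\omega_l),\qquad x(\omega)=x^*+h(\omega).$$
Each triple of $h(\omega)$ has Euclidean norm $\gamma$, so $x(\omega)\in T$. Put $\chi(\omega)=\frac1n\sum_l\cos\omega_l$ and $\beta=n\gamma^2/(1+n\gamma^2)\in[r^2/6,r^2]$. Then
$$u(x(\omega))\cdot u(x(\omega'))=1-\beta+\beta\chi(\omega-\omega').$$
Integrals below use the uniform probability measure on the torus.

There is an absolute constant $A\ge256$ such that
$$m^p\int|\chi|^{Ap/2}\le\frac1{64}.\tag{3}$$
Indeed, Khintchine's inequality gives $\int|\chi|^{8p}\le(8p/n)^{4p}$. As $p\le\sqrt m$, we get $m^p\int|\chi|^{8p}\le(40^4/m)^p$, which proves (3) for $m\ge64\cdot40^4$. Only finitely many pairs $(m,p)$ remain, and for each of them $\int|\chi|^j\to0$ as $j\to\infty$.

**High levels remain uncertain.** Let $k=Ap/\beta\ge L^2$ and $\tau=P(Z\ge k)$. By Lemma 2(a), $\tau\ge cLr^3p^{-3/2}$.

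Let $\sqrt\tau\,\Psi(\omega)$ be the projection of $\Phi(x(\omega))$ onto the tensor levels at least $k$. Then $\|\Psi(\omega)\|=1$ and $\langle\Psi(\omega),\Psi(\omega')\rangle=g(\omega-\omega')$, where
$$g=\mathbb E\big[(1-\beta+\beta\chi)^Z\mid Z\ge k\big]=\mathbb E\big[\chi^J\mid Z\ge k\big]$$
and $J$ is binomial with parameters $Z$ and $\beta$.

Write $g=g_1+g_2$, where $g_1$ collects the terms with $J<Ap/2$. Both parts have nonnegative Fourier coefficients. Those of $g_1$ sum to $P(J<Ap/2\mid Z\ge k)$, which is at most $4/(Ap)\le1/64$ by Chebyshev's inequality. Each coefficient of $g_2$ is at most $\int|\chi|^{Ap/2}$. By (3), any $N$ Fourier coefficients of $g$ sum to at most $1/32$.

The nonzero eigenvalues of $\int\Psi\otimes\Psi$ are the nonzero Fourier coefficients of $g$. Let $V'$ be the projection of $V$ onto the levels at least $k$, and let $Q$ project onto $V'$. Since $Q$ has rank at most $N$,
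$$\int\|Q\Psi\|^2\le1/32.$$
Hence $\Omega=\{\omega:\|Q\Psi(\omega)\|\le1/4\}$ has measure at least $1/2$.

**Packing.** If $\|\Psi(\omega)-\Psi(\omega')\|<1$, then $g(\omega-\omega')>1/2$. Since $g\le e^{-Ap(1-\chi)}$, this forces $Ap\,(1-\chi(\omega-\omega'))<\ln2$.

The bound $1-\cos s\ge2s^2/\pi^2$ on $[-\pi,\pi]$ gives $\frac1{2\pi}\int_{-\pi}^{\pi}e^{-Ap(1-\cos s)}ds\le(Ap)^{-1/2}$. For fixed $\omega'$, Markov's inequality therefore bounds the measure of such $\omega$ by
$$2^n\int e^{-nAp(1-\chi)}\le(Ap/4)^{-n/2}.$$
A maximal subset of $\Omega$ whose images under $\Psi$ are at pairwise distance at least $1$ thus has at least $\frac12(Ap/4)^{n/2}\ge(16p)^{n/2}$ elements. For two of them, (1) gives
$$d(x(\omega),x(\omega'))\ge\sqrt\tau\,\|(I-Q)(\Psi(\omega)-\Psi(\omega'))\|\ge\sqrt\tau/2.$$
Sudakov's inequality yields $W\ge c\sqrt{\tau n\ln16p}\ge cR/\varrho(p)$. ∎

### Proof of Theorem 2

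By Lemma 2(b), the remainder
$$E(h)=\Phi(x^*+h)-\Phi(x^*)-D\Phi(x^*)h$$
is $2\sqrt{Lr}$-Lipschitz on $[-\gamma,\gamma]^m$. Compare the Gaussian process with features $\Pi E(h)$ to $2\sqrt{Lr}\,g\cdot h$, where $g$ is standard Gaussian. By Sudakov–Fernique, its expected supremum, and that of its negative, is at most
$$2\sqrt{Lr}\,\gamma m\sqrt{2/\pi}=2\sqrt{2/\pi}\,R.$$
The linear part, with features $\Pi D\Phi(x^*)h$, has expected supremum exactly $\sqrt{2/\pi}\,\gamma\sum_j\sigma_j$. Therefore
$$\Big|\sqrt{\pi/2}\,W-\gamma\sum_j\sigma_j\Big|\le2R,$$
which implies $10W\le U\le11W+32R$.

Next, $\mu(x)=\langle f,\Phi(x)\rangle$ for a vector $f\in V$ of norm $\lambda$, and $\|E(h)\|\le2R/\sqrt m$. It follows that
$$M\le\hat M\le M+4\lambda R/\sqrt m.$$
Lemma 1 now gives $\delta^*\le M+U\le\hat M+U$. The two approximation bounds follow from $M\le\delta^*$, $W\le2\delta^*$, $\varrho(p)\ge1$ and Theorem 1. ∎

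### Proof of Theorem 3

Lemma 2(b) gives $K\le4/3$ and $\Delta\le8r/3$, so $\mathcal I\le Cr\sqrt m$ by (2). The first claim follows from Theorem 1.

For the construction, let $h_0=h(0)$ be the torus vector above and $v=h_0/|h_0|$. Then $h_0\perp x^*$, $x^*\pm h_0\in T$ and $r/\sqrt5\le|h_0|\le r$. Complete $v$ to an orthonormal basis $v,b_1,\dots,b_{m-1}$ of $\mathbb R^m$. Observe the value zero at $x^*$ and at each $x^*+tb_i$.

As $t\to0$, the distance from $D\Phi(x^*)b_i$ to $V$ tends to zero. Hence $\sigma_j\le|v_j|+o(1)$. For small $t$ we get $\gamma\sum_j\sigma_j\le2r$, and so $10W\le U\le16(r+R)$.

All training inputs are orthogonal to $h_0$, so each has the same kernel value with $x^*+h_0$ as with $x^*-h_0$. Thus $\Phi(x^*+h_0)-\Phi(x^*-h_0)\in V^\perp$. These two points make an angle $2\arctan|h_0|\le2r$, and Lemma 2(c) gives $\Delta\ge cr$. By (2), $\mathcal I\ge cr\sqrt m$. ∎

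### Proof of Theorem 4

In a *free game*, two players receive independent uniform questions and answer without communicating. An explicit table lists the winning combinations of questions and answers. The value is the largest winning probability. We use the following consequence of the low-error hardness theorem of Aaronson, Impagliazzo and Moshkovitz (2014).

> Under ETH, for every fixed $\eta>0$, no deterministic polynomial-time algorithm distinguishes free games of value $1$ from free games of value at most $\eta$.

Set
$$q=p-1,\qquad \eta=q^{-2},\qquad r=\frac1{4L},\qquad \zeta=\sqrt{Lr^3}\,q^{-3/4}.$$
We map games of value $1$ to datasets with $W\ge cR$, and games of value at most $\eta$ to datasets with $W\le CR/\varrho(p)$.

**Encoding the game.** Duplicating all of a player's questions equally often does not change the value. Neither does adding answers that always lose. We may therefore assume that each player has $n$ questions and $B$ answers, where $B$ is a power of $4$ and $n\ge q^2$ is a perfect square exceeding any prescribed constant.

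Take $m=4nB$, so that $\gamma=r/\sqrt m$ is rational. Assign a block of $B$ coordinates to each of the $2n$ questions, and call the other $m/2$ coordinates *spare*.

Define a rational orthonormal basis $b_1,\dots,b_m$ of $\mathbb R^m$. In each block use the rows of a Sylvester–Hadamard matrix divided by $\sqrt B$, one row for each answer. On the spare coordinates use the standard basis.

A pair $\{i,j\}$ is *winning* if $b_i,b_j$ represent a winning combination of questions and answers for the two players. A set $S\subseteq\{1,\dots,m\}$ is *admissible* if $|S|\le q$ and it contains no winning pair.

**The dataset.** Add unperturbed coordinates with unit vectors $e_0,f_1,\dots,f_\ell$, and let $x^*=e_0$. Let $\mathcal A$ be the set of positive multiples of $\zeta$ not exceeding $r$. All labels are zero. The training inputs are $e_0$, the points $e_0\pm tb_i$, and the points
$$x_{\alpha,S,\varepsilon,l}=e_0\cos\alpha+t\sum_{i\in S}\varepsilon_ib_i+\sqrt{\sin^2\alpha-|S|t^2}\;f_l\tag{4}$$
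for $\alpha\in\mathcal A$, admissible $S$, signs $\varepsilon\in\{\pm1\}^S$ and $1\le l\le\ell$.

We choose $t$ and $\ell$ below, depending only on $p$ and $L$, and round the coefficients to rationals. There are $O_{p,L}(m^q)$ points. Hence $N\le m^p$ once $n$ is large, and the construction takes polynomial time.

**Feature coordinates.** Use the input basis $(e_0,b_1,\dots,b_m,f_1,\dots,f_\ell)$. Symmetric tensors have an orthonormal basis indexed by multi-indices $\nu$, in which a unit vector $u$ has features
$$\Phi_\nu(u)=\sqrt{a_{|\nu|}\,|\nu|!/\nu!}\;u^\nu.\tag{5}$$
Consider $Z$ independent draws of a basis vector, each chosen with probability equal to the squared coordinate of $u$. Then $\Phi_\nu(u)^2$ is the probability that the draws have histogram $\nu$.

Let $H_S$ be the closed span of the coordinates $\nu$ in which $b_i$ has an odd exponent exactly when $i\in S$. These subspaces are mutually orthogonal.

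Call $\nu$ *$S$-simple* if it has exponent one on $b_i$ for $i\in S$, any exponent $\nu_0$ on $e_0$, and exponent zero elsewhere. Let $G_{\alpha,S}\in H_S$ have the entry $\sqrt{a_{|\nu|}|\nu|!/\nu!}\,\cos^{\nu_0}\alpha$ at each $S$-simple $\nu$, and zero entries elsewhere. Its squared norm is $\kappa_L^{(|S|)}(\cos^2\alpha)<\infty$.

**What the data reveal.** Averaging over uniform $\varepsilon$ and $l$, define
$$Y_{\alpha,S}=t^{-|S|}\,\mathbb E_{\varepsilon,l}\Big[\Phi(x_{\alpha,S,\varepsilon,l})\prod_{i\in S}\varepsilon_i\Big].$$
The sign average retains only odd exponents on $S$, so $Y_{\alpha,S}\in V\cap H_S$. Its coordinates fall into three groups.

1. The $S$-simple coordinates equal those of $G_{\alpha,S}$.
2. The other coordinates involving no $f_l$ carry a positive power of $t$. Their norm tends to zero as $t\to0$, by dominated convergence.
3. The coordinates involving some $f_l$ have norm at most $t^{-|S|}\ell^{-1/2}$. This is because, for fixed $\varepsilon$, different $l$ contribute orthogonal vectors of norm at most one.

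Likewise,
$$Y_i=\frac{\Phi(e_0+tb_i)-\Phi(e_0-tb_i)}{2t}\in V\cap H_{\{i\}}$$
tends to $D\Phi(e_0)b_i$, which therefore lies in $H_{\{i\}}$.

All these errors depend only on $L,\alpha,|S|,t,\ell$, and not on $m$ or the game. Choose a small rational $t>0$, and then a large $\ell$, so that
$$\|Y_{\alpha,S}-G_{\alpha,S}\|<\zeta,\qquad\|Y_i-D\Phi(e_0)b_i\|<\zeta.\tag{6}$$
Finally, replace the finitely many coefficients of $e_0$ and $f_l$ in (4) by nearby rationals. The sign symmetry is unchanged, so $Y_{\alpha,S}\in V\cap H_S$ still holds. By continuity, so does (6).

**Case 1: the value is at most $\eta$.** Let $x=e_0+h\in T$, and write $u(x)=e_0\cos\alpha_0+w\sin\alpha_0$ with $w$ a unit vector in $\mathbb R^m$. Here $\tan\alpha_0=|h|\le r$. Round $\alpha_0$ down to $\alpha\in\mathcal A\cup\{0\}$ and put $u=e_0\cos\alpha+w\sin\alpha$. By Lemma 2(b), $\|\Phi(x)-\Phi(u)\|\le\zeta$. If $\alpha=0$ then $\Phi(u)\in V$, so assume $\alpha>0$.

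Let $u_i=u\cdot b_i$. Since $|u_i|\le|h\cdot b_i|$, the $u_i^2$ sum to at most $r^2$ in total, and to at most $B\gamma^2=r^2/(4n)$ in each block. Also $u_i^2\le\gamma^2$ on spare coordinates. Consequently
$$\sum_iu_i^4\le\frac{r^4}{4n},\qquad\sum_{\{i,j\}\text{ winning}}u_i^2u_j^2\le\Big(\frac{r^2}{4n}\Big)^2n^2\eta=\frac{r^4}{16q^2}.\tag{7}$$
For the second inequality, the numbers $4nu_i^2/r^2$ form a sub-probability distribution on the answers to each question. Randomised strategies cannot exceed the value of the game.

Write $u^S=\prod_{i\in S}u_i$, and sum over admissible $S$. The vector $\sum_Su^SG_{\alpha,S}$ is the projection of $\Phi(u)$ onto the coordinates that are $S$-simple for some admissible $S$. By (5), the squared norm of the rest is the probability that at least one of the following occurs:

- the number $J$ of draws different from $e_0$ exceeds $q$;
- some $b_i$ is drawn twice;
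- two draws form a winning pair.

Given $Z$, the first event has probability at most $\mathbb E[J(J-1)\mid Z]/q^2\le Z^2r^4/q^2$. By (7) and a union bound over pairs of draws, the other two together have probability at most $Z^2r^4/q^2$. Lemma 2(a) gives
$$\Big\|\Phi(u)-\sum_Su^SG_{\alpha,S}\Big\|^2\le2\,\mathbb E\min\{1,(Zr^2/q)^2\}\le C\zeta^2.$$
The errors in (6) lie in orthogonal subspaces for different $S$, so
$$\Big\|\sum_Su^S(G_{\alpha,S}-Y_{\alpha,S})\Big\|^2\le\zeta^2\prod_i(1+u_i^2)\le e\,\zeta^2.$$
Thus $\operatorname{dist}(\Phi(x),V)\le C\zeta$ for all $x\in T$, and $\Delta\le C\zeta$.

The same orthogonality gives $\|\Pi D\Phi(e_0)h\|\le\zeta|h|$ for all $h\in\mathbb R^m$. By Lemma 2(b), $K\le\zeta+2\sqrt{Lr}\le3\sqrt{Lr}$. Since $\sqrt{Lr}\cdot r/\zeta=q^{3/4}$, inequality (2) yields
$$W\le\mathcal I\le C\zeta\sqrt{m\ln2q}\le CR/\varrho(p).$$

**Case 2: the value is $1$.** Fix a perfect strategy. In each block take $\gamma\sqrt B\,b_i$, where $b_i$ represents the chosen answer. Its entries are $\pm\gamma$. On the spare coordinates take $\gamma\varepsilon$ with $\varepsilon\in\{\pm1\}^{m/2}$. Adding $e_0$ gives a point $x_\varepsilon\in T$.

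Let $Q$ project onto the coordinates $\nu$ whose support contains a winning pair. No training input has nonzero coefficients on both members of a winning pair, so $QV=\{0\}$. By (1) and (5),
$$d(x_\varepsilon,x_{\varepsilon'})^2\ge\|Q(\Phi(x_\varepsilon)-\Phi(x_{\varepsilon'}))\|^2=4P(\mathcal E).$$
Here $\mathcal E$ is the event that the draws include a winning pair, and that an odd number of them fall on coordinates where $\varepsilon$ and $\varepsilon'$ differ.

Suppose they differ in at least $m/8$ places, and put $\beta=r^2/(1+r^2)$. A draw selects an answer of a given player with probability $\beta/4$. It selects a differing coordinate with probability in $[\beta/8,\beta/2]$. As the strategy is perfect, any two drawn answers of different players form a winning pair.

Condition on a value $Z\ge3\lceil1/\beta\rceil$ and take three disjoint batches of $\lceil1/\beta\rceil$ draws. Put $c_0=1-e^{-1/4}$. With probability at least $c_0^2$, the first batch contains an answer of the first player and the second contains an answer of the second player. Independently of all other draws, the number of differing coordinates drawn in the third batch has either prescribed parity with probability at least $c_0/2$. Lemma 2(a) therefore gives
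$$P(\mathcal E)\ge\tfrac12c_0^3\,P\big(Z\ge3\lceil1/\beta\rceil\big)\ge cLr^3.$$
By the Gilbert–Varshamov bound, there are at least $e^{m/16}$ sign vectors at pairwise Hamming distance at least $m/8$. Sudakov's inequality gives $W\ge cR$.

**The gap.** The labels are zero, so $M=0$. By Lemma 1, there are absolute constants $c_1,C_1$ with $\delta^*\le C_1R/\varrho(p)$ in Case 1 and $\delta^*\ge c_1R$ in Case 2. An algorithm with approximation factor $c_1\varrho(p)/(2C_1)$ would return at most $c_1R/2$ in the first case and at least $c_1R$ in the second. It would distinguish the two kinds of game in polynomial time, contradicting ETH. ∎

## ReLU Kernel

### Proof of Lemma 2

**Angles.** For $\theta\in(0,\pi/2]$, set $\theta_0=\theta$, $\cos\theta_{l+1}=\kappa(\cos\theta_l)$ and $s_l=1-\cos\theta_l$. Then
$$0\le s_l-s_{l+1}=\frac1\pi\int_0^{\theta_l}t\sin t\,dt\le\frac{\theta_ls_l}{\pi}.$$
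Thus $\theta_l\le\theta$ and $s_l\ge(1-\theta/\pi)^ls_0$. Suppose $L\theta\le\pi$. The inequality $1-a\ge4^{-a}$ on $[0,1/2]$ gives $s_l\ge s_0/4$ for $l\le L$. This proves (c), because the squared feature distance is $2s_L\ge s_0/2=\sin^2(\theta/2)$. It also gives $\theta_l\ge\sin(\theta/2)\ge\theta/\pi$.

By the chain rule, $\kappa_L'(\cos\theta)=\prod_{l<L}(1-\theta_l/\pi)$. Hence
$$1-\kappa_L'(\cos\theta)\le\frac{L\theta}{\pi},\qquad\text{and}\qquad1-\kappa_L'(\cos\theta)\ge cL\theta\ \text{ if }L\theta\le\pi.\tag{8}$$

**Part (a).** For $k\ge1$ let $\Gamma(k)=\mathbb E[Z\min\{1,Z/k\}]$. We have
$$1-\kappa_L'(1-1/k)=\mathbb E\big[Z\big(1-(1-1/k)^{Z-1}\big);\,Z\ge2\big].$$
For $Z\ge2$, the factor $1-(1-1/k)^{Z-1}$ lies between $c\min\{1,Z/k\}$ and $\min\{1,Z/k\}$. The event $Z=1$ contributes at most $1/k$ to $\Gamma(k)$. Also $\sqrt{2/k}\le\arccos(1-1/k)\le\pi/(2\sqrt k)$. So (8) provides absolute constants $c_2\le C_2$ with
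$$\Gamma(k)\le\frac{C_2L}{\sqrt k}\quad(k\ge1),\qquad\Gamma(k)\ge\frac{c_2L}{\sqrt k}\quad(k\ge L^2).$$
The first claim follows from $\mathbb E\min\{1,(Z/k)^2\}\le\Gamma(k)/k$.

For $k\ge L^2$ and $\Lambda\ge1$, split the expectation defining $\Gamma(\Lambda k)$ at $Z=k$ and $Z=\Lambda^2k$. This gives
$$\frac{c_2L}{\sqrt{\Lambda k}}\le\frac{\Gamma(k)}\Lambda+\Lambda^2k\,P(Z\ge k)+\Gamma(\Lambda^2k)\le\frac{2C_2L}{\Lambda\sqrt k}+\Lambda^2k\,P(Z\ge k).$$
Taking $\Lambda=(4C_2/c_2)^2$ proves the second claim.

**Part (b).** For a unit vector $h$, let $v=Du(x)h$. This is the projection of $h$ onto $x^\perp$, divided by $|x|$. The derivative of the $k$-th level of $\Phi$ in direction $h$ has squared norm $ka_k|v|^2$. Since $\sum_kka_k=1$, the series of derivatives converges locally uniformly in operator norm. Thus $\Phi$ is continuously differentiable and $\|D\Phi(x)h\|=|v|\le1/|x|$.

Now let $x\in T$ make an angle $\theta$ with $x^*$, and put $t=\cos\theta$ and $v^*=Du(x^*)h$. Differentiating the kernel gives
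$$\|D\Phi(x)h-D\Phi(x^*)h\|^2=|v-v^*|^2+2(1-\kappa_L'(t))\,v\cdot v^*-2\kappa_L''(t)(v\cdot x^*)(v^*\cdot u(x)),$$
where the last term is absent if $\theta=0$.

We have $|v\cdot x^*|\le|v|\sin\theta$ and $|v^*\cdot u(x)|\le|v^*|\sin\theta$. Convexity of $\kappa_L'$ on $[0,1]$ gives
$$\kappa_L''(t)\sin^2\theta\le2\kappa_L''(t)(1-t)\le2(1-\kappa_L'(t)).$$
By (8), the squared norm is at most $|v-v^*|^2+6L\theta|v||v^*|/\pi$.

Since $|x-x^*|\le r\le1/4$, we have $\sin\theta\le r$, $\theta\le1.02\,r$, $|v|\le4/3$ and $|v^*|\le1$. Moreover,
$$|v-v^*|\le\big||x|^{-1}-1\big|+\sin\theta\le7r/3.$$
The squared norm is therefore at most $1.4\,r+2.6\,Lr\le4Lr$. ∎
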